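# Frequent Directions with Sigmoid Weights: Near-Optimal Spectral Error from a Logarithmic Sketch on I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Frequent Directions (GFD) shrinks the $i$-th squared singular value of a matrix sketch in proportion to a weight $w_i$. Liao, who introduced it, reported that sigmoid weights work well. The known bounds, however, depend only on a sum of weights and favor constant ones. We ask whether weights strictly between 0 and 1 have a provable advantage, and show that on long i.i.d. streams they save exponentially in sketch size.

For all positive nondecreasing weights and every row distribution with a finite fourth moment, we describe the almost sure limits of the sketch and derive a tight error bound. With sketch size $\ell$ in dimension $d$, one fixed sigmoid comes within a factor $d^{2k/\ell}$ of the optimal rank-$k$ covariance error, for all $k\le \ell/8$. So $\ell=O(k\epsilon^{-1}\log d)$ gives a factor $1+\epsilon$, and the usual worst-case guarantees are kept. Weights in $\{0,1\}$, which include FD, $\alpha$-FD and incremental SVD, need $\ell=\Omega(d)$. For $\ell\le d^{1/4}$, no nondecreasing weights improve the sigmoid's exponent by more than a constant factor. The results are asymptotic in the length of the stream.

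**Keywords:** Frequent Directions, Matrix Sketching, Weighted Shrinkage, Streaming PCA, Fluid Limits

## 1. INTRODUCTION

A sketching algorithm reads the rows of an $n\times d$ matrix $A$ once and maintains a matrix $B$ with few rows. Write $A_k$ and $B_k$ for the best rank-$k$ approximations, $\pi_{B_k}(A)$ for the projection of $A$ onto the row space of $B_k$, and $\|\cdot\|$ for the spectral norm. We use two criteria.

1. **Worst-case error.** With $\ell$ rows, Frequent Directions (FD) guarantees $\|A^TA-B^TB\|\le\|A-A_k\|_F^2/(\ell-k)$ on every stream [7, 8, 10].
2. **Limiting ratio.** Let the rows be i.i.d. copies of a vector $a$, and let $\Sigma=\mathbb E\,aa^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. An algorithm has *ratio $c$ at rank $k$* if, for every distribution on $\mathbb R^d$ with $\mathbb E|a|^4<\infty$,
$$\limsup_{n\to\infty}\tfrac1n\|A^TA-B_k^TB_k\|\le c\,\lambda_{k+1}\quad\text{almost surely.}$$

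The truncated SVD has ratio 1, which is optimal. All our sketches satisfy $B^TB\preceq A^TA$. Hence $\|A^TA-B_k^TB_k\|$ also bounds $\|A^TA-B^TB\|$ and $\|A-\pi_{B_k}(A)\|^2$.

The worst-case bound gives only ratio $O(d/\ell)$, because it pays for the whole tail of the spectrum. Liao [9] replaced the uniform shrinkage of FD by weighted shrinkage and experimented with weights shaped like a sigmoid. His bounds get weaker as the weights get smaller, so they cannot show a benefit. **Is there a guarantee that gradually increasing weights have and that constant or step weights lack?** We show that the limiting ratio is one.

### 1.1 Summary of the contributions

1. We describe the limit of the sketch for all positive nondecreasing weights (Theorem 1). We assume no eigenvalue gap and no density.
2. We show that the limiting error is governed by $\max_i w_{i+k}/w_i$ and by $w_k$ (Theorem 2).
3. We show that this bound is tight, and that 0/1 weights have ratio $\Omega(d/\ell)$ (Theorem 3).
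4. We show that a sigmoid has ratio $d^{2k/\ell}$ (Theorem 4). For large $d$ and $8k\le\ell\le d^{1/4}$, the best ratio over all nondecreasing weights is therefore $d^{\Theta(k/\ell)}$.

### 1.2 Why a sigmoid should help

The following picture is only a heuristic. Call the $i$-th singular direction of $B$ *slot $i$*.

- If the shrinkage runs at rate $\tau$, a direction pays rent $w_i\tau$ to stay in slot $i$.
- With constant weights every slot is expensive, and the rent becomes the error.
- With step weights some slots are free. A weak direction that takes a free slot may never leave.
- With geometrically increasing weights, as in the lower half of a sigmoid, there are slots at every price. A strong direction can afford one that the weak directions cannot.

The difficulty is that singular directions rotate, collide and vanish on many time scales. Our main tool is the fact that every Ky Fan norm of $B^TB$ is approximately convex in time (Lemma 2).

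### 1.3 Background

FD is Liberty's matrix version [10] of the Misra–Gries algorithm for frequent items [11]. Ghashami and Phillips [8] proved relative error bounds, and [7] showed that the worst-case tradeoff between space and error is essentially optimal. Desai, Ghashami and Phillips [6] introduced step weights, and Liao [9] introduced general and sigmoid weights. The guarantees in these papers decay as $1/\ell$.

For i.i.d. rows, Oja's method finds the top subspace with $k$ vectors, given a random start and suitable step sizes [1, 12]. It does not provide FD's deterministic covariance guarantee. Arora, Cotter and Srebro [2] give a two-point distribution that traps incremental SVD, and our lower bounds extend that idea. Lemma 4 uses fluid limits, a standard method in queueing theory [4].

## 2. WEIGHTED FREQUENT DIRECTIONS

### 2.1 Previous algorithms

**FD** [8, 10] subtracts $\sigma_\ell^2$ from every squared singular value. *Advantage:* it has the best worst-case bound in the family. *Disadvantage:* the leading directions pay the full shrinkage.

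**Incremental SVD** deletes the last singular value and keeps the others. *Advantage:* it is often very accurate [6]. *Disadvantage:* it has no worst-case bound.

**$\alpha$-FD** [6] shrinks only the last $\alpha\ell$ values. *Advantage:* it protects the leading directions and has a worst-case bound. *Disadvantage:* as we show, its protected slots can be blocked forever.

### 2.2 The algorithm we analyze

Fix $2\le\ell<d$, a batch size $b\ge1$, and weights $0\le w_1\le\dots\le w_\ell=1$. Put $w_i=1$ for $i>\ell$ and $w_i=0$ for $i\le0$. Let $W_i=w_1+\dots+w_i$ and $W=W_\ell$. We take $n$ to be a multiple of $b$.

**Algorithm 1: Monotonic GFD.** For each batch of $b$ rows:

1. Append the batch to $B$. Compute the singular values $\sigma_1\ge\sigma_2\ge\cdots$ and right singular vectors $v_i$, breaking ties by a fixed measurable rule applied to $B^TB$.
2. Let $\delta$ be the largest solution of $\sum_i\min(\sigma_i^2,w_i\delta)=W\delta$.
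3. Replace $B$ by the rows $\sqrt{\max(\sigma_i^2-w_i\delta,0)}\;v_i^T$ for $i<\ell$.

The left side in step 2 is at least $W\delta$ at $\delta=\sigma_\ell^2$. It is always at most $W_{\ell-1}\delta+\sum_{i\ge\ell}\sigma_i^2$. Therefore
$$\sigma_\ell^2\le\delta\le\sum_{i\ge\ell}\sigma_i^2.\tag{1}$$
The previous sketch has rank below $\ell$, so the last sum is at most the squared Frobenius norm of the batch.

Each step removes from $B^TB$ a positive semidefinite matrix of norm at most $\delta$ and trace $W\delta$. These are the hypotheses of the standard FD analysis [6, Lemma 3.1]. It gives, on every stream and for $k<W$,
$$\|A^TA-B^TB\|\le\frac{\|A-A_k\|_F^2}{W-k},\qquad \|A-\pi_{B_k}(A)\|_F^2\le\frac{W}{W-k}\|A-A_k\|_F^2.\tag{2}$$

### 2.3 Previous algorithms as special cases

For $b=1$, (1) gives $\delta=\sigma_\ell^2$, and Algorithm 1 is Liao's GFD with this decrement. Constant weights give row-by-row FD, step weights give $\alpha$-FD, and $(0,\dots,0,1)$ gives incremental SVD. For $b>1$, step 2 replaces the percentile rules of [9, 10], so that the removed trace is exactly $W\delta$.

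## 3. ANALYSES

### 3.1 Notations

The rows are i.i.d. with $\mathbb E|a|^4<\infty$. Until Section 3.5 we assume $w_1>0$.

- Time $t$ counts batches, so $n=bt$. The matrix $X_t$ is the mean of $aa^T$ over batch $t$.
- $M_t=B^TB/b$ and $\delta_t=\delta/b$ at step $t$, and $\Delta_t=\sum_{s\le t}\delta_s$. Thus $B^TB/n=M_t/t$.
- The initial state $M_0\succeq0$ may be any matrix of rank below $\ell$. Our upper bounds therefore also hold after an arbitrary finite prefix.
- $\mu_1(t)\ge\mu_2(t)\ge\cdots$ are the eigenvalues of $M_t$. The eigenvectors $v_i(t)$ are those of step 1, completed to a basis.
- $P_i(t)$ is the orthogonal projector onto the span of $v_1(t),\dots,v_i(t)$.
- $S_i(t)=\mu_1(t)+\dots+\mu_i(t)$ and $F_i(t)=S_i(t)+W_i\Delta_t$ for $0\le i<\ell$. We set $\mu_0=\infty$.
- Constants in $O(\cdot)$ may depend on $d$, $b$, the weights and the distribution. They do not depend on the time or the state.

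The update is
$$M_t=M_{t-1}+X_t-N_t,\qquad \operatorname{tr}N_t=W\delta_t,\qquad 0\le\delta_t\le\operatorname{tr}X_t.\tag{3}$$
Each $v_i(t)$ is an eigenvector of $N_t$. Its eigenvalue lies in $[0,w_i\delta_t]$, and equals $w_i\delta_t$ if $\mu_i(t)>0$. Ky Fan's principle says that $S_i(t)$ is the maximum of $\operatorname{tr}(PM_t)$ over rank-$i$ projectors $P$. Applied to $M_{t-1}+X_t$, the same principle gives
$$F_i(t)-F_i(t-1)\ge\operatorname{tr}(P_i(t-1)X_t).\tag{4}$$

For an interval $J$ of times, define
$$\xi(J)=1+\max_{s<t\text{ in }J}\Big\|\sum_{s<p\le t}(X_p-\Sigma)\Big\|_F.$$
By (3), for $s,t\in J$,
$$\|M_t-M_s\|+|\Delta_t-\Delta_s|=O(|t-s|+\xi(J)).\tag{5}$$
Call $t$ *$\kappa$-typical* if $\xi([t,t+h])\le\kappa h^{2/3}$ for all $h\ge1$. Doob's $L^2$ inequality on dyadic blocks shows that this has probability $1-O(\kappa^{-2})$. The same estimate holds for any martingale whose increments have bounded variance.

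### 3.2 Four lemmas on the dynamics of the sketch

**Lemma 1 Motivation.** At a spectral gap, $F_j$ lies above a tangent line, up to sampling noise and an error of *third* order.

**Lemma 1.** There is a constant $c_0>0$ with the following property. Let $s,t\in J$ and $1\le j<\ell$. Put $\xi=\xi(J)$, $P=P_j(t)$ and $\gamma=\mu_j(t)-\mu_{j+1}(t)$. If $\max(\xi,|s-t|)\le h\le c_0\gamma$, then:

(a) $\mu_j(s)>0$ and $\|P_j(s)-P\|=O(h/\gamma)$.

(b) The quantity $\rho(s)=S_j(s)-\operatorname{tr}(PM_s)$ satisfies $0\le\rho(s)=O(h^2/\gamma)$, and
$$F_j(s)-F_j(t)=(s-t)\operatorname{tr}(P\Sigma)+\rho(s)+O(\xi+h^3/\gamma^2).$$

(c) $(I-P)M_sP=(s-t)(I-P)\Sigma P+O(\xi+h^2/\gamma)$.

**Proof.** By (5), $\|M_s-M_t\|=O(h)$. Weyl's inequality and the Davis–Kahan theorem [5] give (a), at $s$ and at every time $p$ between $s$ and $t$.

For such $p$, the matrix $N_p$ commutes with $P'=P_j(p)$, and $\operatorname{tr}(P'N_p)=W_j\delta_p$. In the splitting given by $P'$, the diagonal blocks of $P-P'$ agree up to sign with those of $(P-P')^2$. Hence
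$$\operatorname{tr}(PN_p)=\delta_p\big(W_j+O(h^2/\gamma^2)\big),\qquad (I-P)N_pP=O(\delta_ph/\gamma).$$
Sum (3) between $s$ and $t$, using $\sum_p\delta_p=O(h)$. This gives the expansions in (b) and (c). Finally, Ky Fan's principle gives
$$0\le\rho(s)\le\operatorname{tr}\big((P_j(s)-P)(M_s-M_t)\big)=O(h^2/\gamma).\qquad\square$$

**Lemma 2 Motivation.** The Ky Fan norms of $M_0+t\Sigma$ are convex in $t$. The sketch inherits this property approximately, even when eigenvalues collide or vanish. Write $S_i[t,h]=(S_i(t+h)-S_i(t))/h$.

**Lemma 2.**

(a) Let $J$ have length $T\ge\xi(J)$, and put $\varepsilon=(\xi(J)/T)^{10^{-\ell}}$. On $J$, each $S_i$ exceeds its chord by at most $O(\varepsilon T)$.

(b) If $t$ is $\kappa$-typical and $h'\ge h\ge\kappa^3$, then $S_i[t,h]\le S_i[t,h']+\psi(\kappa,h)$. Here $\psi(\kappa,h)$ decreases to 0 as $h\to\infty$ and does not depend on the path.

(c) On a path with a typical time, and hence almost surely, the limits $\beta_i=\lim\mu_i(t)/t$ and $\tau=\lim\Delta_t/t$ exist. They satisfy $\operatorname{tr}\Sigma=\sum_i\beta_i+W\tau$.

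**Proof.** (a) By (5) we may assume that $\varepsilon$ is below any fixed constant. Let $J=[t_0,t_1]$, and suppose that $S_i$ exceeds its chord by $\varepsilon T$ somewhere. Let $t$ maximize
$$S_i(s)-\operatorname{chord}(s)-\frac{2\varepsilon}{T}(s-t_0)(t_1-s).$$
The maximum is at least $\varepsilon T/2$. By (5), $t$ is at distance $\Omega(\varepsilon T)$ from both ends. Write $\partial^2f=f(t+h)+f(t-h)-2f(t)$. For integers $1\le h\le\varepsilon^2T$, maximality gives
$$\partial^2S_i\le-4\varepsilon h^2/T.\tag{6}$$

There are $\ell-1$ gaps $\mu_j(t)-\mu_{j+1}(t)$ with $1\le j<\ell$. So for some $\theta\in\{\varepsilon^{10^m}:0\le m<\ell\}$, no gap lies in $(T\theta^{10},T\theta]$. Put $\eta=T\theta^{10}\ge\xi(J)$ and $h=\lfloor T\theta^4\rfloor$. Call $j$ *large* if $j=0$ or its gap exceeds $T\theta$. Lemma 1(b) gives $\partial^2F_j\ge-O(\eta)$ for every large $j$.

Let $j^*$ be the last large index, and put $Z(s)=\operatorname{tr}M_s-S_{j^*}(s)\ge0$. Then $Z(t)=O(\eta)$, so $\partial^2Z\ge-O(\eta)$. Taking traces in (3) gives
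$$(W-W_{j^*})\Delta_s=\operatorname{tr}M_0+\sum_{p\le s}\operatorname{tr}X_p-F_{j^*}(s)-Z(s).$$
Thus $\partial^2\Delta\le O(\eta)$. It follows that $\partial^2S_j\ge-O(\eta)$ for every large $j$.

If $i>j^*$, then $S_i\ge S_{j^*}$ at all times. If $i$ lies between consecutive large indices $j<j'$, then $S_i$ is at least the linear interpolation of $S_j$ and $S_{j'}$, by concavity in the index. In both cases equality holds at time $t$ up to $O(\eta)$. So $\partial^2S_i\ge-O(T\theta^{10})$ for every $i$. But (6) gives $\partial^2S_i\le-T\theta^9$, a contradiction.

(b) For $h\le h'\le2h$, apply (a) to $[t,t+h']$. The loss is $O((\kappa h^{-1/3})^{10^{-\ell}})$. For larger $h'$, double repeatedly and sum the resulting geometric series.

(c) The slopes $S_i[t,h]$ are bounded by (5), so (b) implies that they converge as $h\to\infty$. The statements about $\tau$ follow by taking traces in (3). $\square$

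Write $\bar S_i=\beta_1+\dots+\beta_i$ and $\bar F_i=\bar S_i+W_i\tau$. Let $r$ be the largest index in $\{0,\dots,\ell-1\}$ such that $\{t:\mu_r(t)\le K\}$ has density zero for every $K$. Like $\beta_i$ and $\tau$, the index $r$ is random.

**Lemma 3 Motivation.** A large slot that kept rotating would keep increasing some slope. Since the slopes converge, large slots must hold eigenvectors most of the time. This includes slots that grow sublinearly.

**Lemma 3.** Almost surely, every set of times of positive upper density contains a sequence $t\to\infty$ along which $\mu_r(t)\to\infty$ and, for each $i\le r$, the vector $v_i(t)$ converges to an eigenvector of $\Sigma$ with eigenvalue $\beta_i+w_i\tau$.

**Proof.** We may assume $r\ge1$.

*Step 1: most times are regular.* Call $t$ *$(\eta,H)$-regular* if, for all $h\ge H$ and all $i$,
$$\xi([t,t+h])\le\eta h,\qquad |S_i[t,h]-\bar S_i|\le\eta.$$
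We claim that for each $\eta>0$ there is an $H$ for which these times have lower density at least $1-\eta$.

Fix integers $\kappa$ and $H\ge\kappa^3$, and let $Y_t=S_i[t,H]-\bar S_i$. By telescoping, the Cesàro mean of $Y_t$ tends to zero. At $\kappa$-typical times, $Y_t\le\psi(\kappa,H)$ by Lemma 2(b). At the other times, $Y_t\le H^{-1}\sum_{t<s\le t+H}\operatorname{tr}X_s$.

By the ergodic theorem, these other times have density $O(\kappa^{-2})$. By the ergodic theorem and Cauchy–Schwarz, they contribute $O(1/\kappa)$ to the Cesàro mean of $\max(Y_t,0)$. So the upper Cesàro mean of $|Y_t|$ is at most $2\psi(\kappa,H)+O(1/\kappa)$.

At a typical time and for $h\ge H$, Lemma 2(b) gives
$$Y_t-\psi(\kappa,H)\le S_i[t,h]-\bar S_i\le\psi(\kappa,H).$$
Take $\kappa$ large and then $H$ large. Markov's inequality proves the claim.

*Step 2: choosing a sequence.* In the given set, choose times $t_\nu\to\infty$ that are $(1/\nu,H_\nu)$-regular and have $\mu_r(t_\nu)\ge\nu H_\nu$. We drop the subscript $\nu$.

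Pass to a subsequence along which every $v_i(t)$ converges to some $v_i$, so that $P_i(t)\to P_i$. Arrange also that each ratio $(\mu_j(t)-\mu_{j+1}(t))/H$ is bounded or tends to infinity. In the second case call $j$ a *cut*. The index 0 is a cut, and the last cut is at least $r$.

By regularity and (3), the slopes of $\Delta$ and $F_i$ over $[t,t+h]$ tend to $\tau$ and $\bar F_i$, uniformly in $h\ge H$. Choose integers $h_0$ with $H=o(h_0)$ and with $h_0$ negligible compared with every cut gap. Lemma 1(b) with $h=h_0$ gives
$$\operatorname{tr}(P_j\Sigma)=\bar F_j\quad\text{for every cut }j.\tag{7}$$

*Step 3: cuts give invariant subspaces.* Let $i<i'$, and suppose that $[i,i')$ contains a cut. We show that $z=v_i^T\Sigma v_{i'}$ is zero.

Along a subsequence, one index $j\in[i,i')$ has the largest gap $\gamma$ in that range. It is a cut, and $\mu_i(t)-\mu_{i'}(t)\le\ell\gamma$. Fix a small $\theta>0$ and apply Lemma 1 with $s=t+\lfloor\theta\gamma\rfloor$. Part (b) and (7) give $\rho(s)/\gamma=O(\theta^3)+o(1)$.

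Now change $P_j(t)$ by rotating $v_i(t)$ toward $v_{i'}(t)$ through the angle $\phi=\theta z/(2\ell)$. Ky Fan's principle and Lemma 1(c) give
$$\frac{\rho(s)}{\gamma}\ge\theta\sin(2\phi)\big(z+O(\theta)+o(1)\big)-2\ell\sin^2\phi\ge\frac{\theta^2z^2}{2\ell}-O(\theta^3)-o(1).$$
Letting $\nu\to\infty$ and then $\theta\to0$ gives $z=0$. So $P_j$ commutes with $\Sigma$ for every cut $j$.

*Step 4: between cuts.* Let $j<j'$ be consecutive cuts. The values $\mu_{j+1}(t),\dots,\mu_{j'}(t)$ differ by $O(H)$, which is both $o(h_0)$ and $o(t)$. In particular they have a common rate $\beta$.

Let $\Pi\preceq P_{j'}-P_j$ be a projector of rank $p$. Approximate it by rank-$p$ projectors $\Pi_t\preceq P_{j'}(t)-P_j(t)$, and put $V=P_j(t)+\Pi_t$. Then $\operatorname{tr}(VM_t)=S_{j+p}(t)-o(h_0)$, so Ky Fan's principle gives
$$\operatorname{tr}V(M_{t+h_0}-M_t)\le h_0\big(\bar S_j+p\beta+o(1)\big).$$
For $t<s\le t+h_0$, Lemma 1(a) at both cuts and the monotonicity of the weights give
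$$\operatorname{tr}(VN_s)\le\delta_s\big(W_j+W_{j'}-W_{j'-p}+o(1)\big).$$
Combining these bounds with (3) and (7) yields $\operatorname{tr}(\Pi\Sigma)\le\bar F_{j'}-\bar F_{j'-p}$. Equivalently,
$$\operatorname{tr}(P'\Sigma)\ge\bar F_i\quad\text{for every rank-}i\text{ projector with }P_j\preceq P'\preceq P_{j'}.\tag{8}$$

*Step 5: equality.* Steps 2–4 apply to every set of positive upper density. So for $i\le r$ and $\eta>0$, the set $\{t:\operatorname{tr}(P_i(t)\Sigma)<\bar F_i-\eta\}$ has density zero. On the other hand, (4) and the martingale strong law show that the upper Cesàro mean of $\operatorname{tr}(P_i(t)\Sigma)$ is at most $\bar F_i$. Hence this bounded sequence converges to $\bar F_i$ in density.

We may therefore require in Step 2 that $\operatorname{tr}(P_i\Sigma)=\bar F_i$ for all $i\le r$. Then $P_i$ minimizes the left side of (8). The range of $P_{j'}-P_j$ is invariant under $\Sigma$, so any minimizer commutes with $\Sigma$. Thus $v_i$ is an eigenvector with eigenvalue $\bar F_i-\bar F_{i-1}=\beta_i+w_i\tau$. $\square$

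**Lemma 4 Motivation.** Suppose that an omitted eigenvector can afford the first available slot. We show that the sketch then has a fixed positive chance of lowering its shrinkage rate permanently. No row needs to be close to that eigenvector.

**Lemma 4.** Fix $0\le r\le\ell-2$ and a rank-$r$ projector $P$ that commutes with $\Sigma$. Put
$$Q=I-P,\qquad W'=W-W_r,\qquad \tau_P=\operatorname{tr}(Q\Sigma)/W',\qquad \lambda=\|Q\Sigma\|.$$
Suppose that $\lambda>w_{r+1}\tau_P$. Along any sequence of initial states with $\mu_r(0)\to\infty$, $P_r(0)\to P$ and $\mu_{r+1}(0)$ bounded,
$$\liminf\Pr[\tau<\tau_P]>0.$$

**Proof.** Choose a unit vector $u=Qu$ with $\Sigma u=\lambda u$. Since $\lambda>0$, the support of the distribution contains a vector $a$ with $a^Tu\ne0$. Let $E_L$ be the event that:

- $\|X_s-aa^T\|\le1/L$ for all $1\le s\le L$;
- time $L$ is $\kappa$-typical;
- $\big|\sum_{L<s\le L+h}\operatorname{tr}\big(P_i(s-1)(X_s-\Sigma)\big)\big|\le\kappa h^{2/3}$ for all $h$ and $i$.

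For a large fixed $\kappa$, $\Pr[E_L]$ has a positive lower bound that depends on $L$ but not on the initial state.

Suppose that the lemma fails. Then for each $L$ we can choose an initial state with $\mu_r(0)\ge L^3$ and $\|P_r(0)-P\|\le1/L$, together with a path in $E_L$ on which $\tau\ge\tau_P$. We derive a contradiction from these paths as $L\to\infty$.

*Step 1: the scaling limit.* Put $Q_0=I-P_r(0)$ and $t=\lfloor(1+x)L\rfloor$ for $x\ge-1$. By (3), (5) and the Arzelà–Ascoli theorem, along a subsequence,
$$Q_0M_tQ_0/L\to m(x),\qquad(\Delta_t-\Delta_L)/L\to D(x)$$
locally uniformly. The limits are Lipschitz, and $m(-1)=0$.

For bounded $x$ we have $\|M_t-M_0\|=O(L)$. Hence $P_r(t)-P_r(0)=O(L^{-2})$ and $\|Q_0M_t\|=O(L)$. For $i\le r$,
$$\mu_i(t)|Q_0v_i(t)|^2=|Q_0M_tv_i(t)|^2/\mu_i(t)=O(1/L).$$
So $m(x)$ is also the limit of $L^{-1}\sum_{i>r}\mu_i(t)v_i(t)v_i(t)^T$. We denote its eigenvalues by $m_i(x)=\lim\mu_i(t)/L$ for $i>r$. We also have $\operatorname{tr}(Q_0N_t)=\delta_t(W'+o(1))$.

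Put $q=Qa$. Then $m(0)=qq^T-\bar N$, where $\bar N\succeq0$ has trace $W'|D(-1)|$ and norm at most $|D(-1)|$. Since $\bar N\preceq qq^T$, its rank is at most one. Since $W'>1$, this forces $\bar N=0$. Thus $m(0)=qq^T$.

Apply Lemma 2 to $S_{\ell-1}=\operatorname{tr}M$. Part (a) shows that $D$ is concave on $[0,\infty)$. Part (b), together with $\tau\ge\tau_P$, shows that $D(x)\ge\tau_Px$ there. Hence $D'\ge\tau_P$, and $y=\operatorname{tr}m$ satisfies
$$y'=W'(\tau_P-D')\le0\quad\text{for almost every }x>0.\tag{9}$$
Let $g=u^Tmu$. Then $g(0)>0$ and $g\le y\le y(0)$. We will show that $g$ is unbounded.

*Step 2: two differential inequalities.* Take $x>0$ at which $m$, $D$ and all $m_i$ are differentiable. Let $\Pi$ project onto the range of $m(x)$, and put $j=r+\operatorname{rank}m(x)$. We claim that
$$g'\ge(\lambda-w_jD')|\Pi u|^2,\tag{10}$$
$$m_j'+w_jD'\le\lambda\quad\text{if }j>r.\tag{11}$$

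If $j=r$, then $g(x)=0$ is a minimum, and (10) holds. Let $j>r$, and consider times $s\in[t,t+\theta L]$ for small $\theta$. Constants here may depend on $x$. Lemma 1(a) gives
$$P_j(s)-P_r(s)=\Pi+O(\theta)+o(1).$$
The matrix $N_s$ commutes with this projector and is at most $w_j\delta_s$ on its range. Average $Q_0N_sQ_0$ over the window, let $L\to\infty$, and then let $\theta\to0$. We find that $N=Q\Sigma-m'(x)$ commutes with $\Pi$ and that $\Pi N\Pi\preceq w_jD'\Pi$.

Put $\Pi'=Q-\Pi$. Since $m\succeq0$ near $x$ and $\Pi'm(x)\Pi'=0$, we have $\Pi'm'(x)\Pi'=0$. Therefore $\Pi'N\Pi'=\Pi'\Sigma\Pi'\preceq\lambda\Pi'$. Now (10) follows from $g'=\lambda-u^TNu$.

In the same limit, Lemma 1(b) shows that the slope of $F_j$ over the window tends to $\operatorname{tr}((P+\Pi)\Sigma)$. We have $v_j(s)^T\Sigma v_j(s)\le\lambda+o(1)$, because $v_j(s)=Qv_j(s)+o(1)$. By (4) and the last condition in $E_L$, the slope of $F_{j-1}$ is therefore at least $\operatorname{tr}((P+\Pi)\Sigma)-\lambda$ in the limit. Since $F_j-F_{j-1}=\mu_j+w_j\Delta$, this gives (11).

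*Step 3: the rank-one phase.* Let $x_1=\inf\{x\ge0:\operatorname{rank}m(x)\ge2\}$, and put $\chi=w_{r+1}/W'<1$. While $x<x_1$ and $g>0$, we have $|\Pi u|^2=g/y$. By (9) and (10),
$$\big(\log(gy^{-\chi})\big)'\ge\frac{\lambda-w_{r+1}\tau_P}{y}\ge\frac{\lambda-w_{r+1}\tau_P}{y(0)}>0.$$
Since $g^{1-\chi}\ge gy^{-\chi}$, the function $g$ stays above a positive, exponentially growing function. As $g$ is bounded, $x_1<\infty$ and $g(x_1)>0$.

*Step 4: the later phase.* For $x>x_1$, let $j-r\ge2$ be the largest rank of $m$ on $[0,x]$. The Lipschitz function $m_j$ vanishes at 0 and is positive somewhere on $[0,x]$. So there is a point $x'\in(0,x)$ of differentiability with $m_j(x')>0$ and $m_j'(x')>0$.

The rank at $x'$ is exactly $j-r$, so (11) gives $w_jD'(x')<\lambda$. Since $D'$ is nonincreasing and the weights are nondecreasing, (10) gives $g'(x)\ge0$ for almost every $x>x_1$. Thus $g$ stays positive.

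Finally, take $x$ so large that the largest rank on $[0,\infty)$ has already occurred. Put $\eta=\lambda-w_jD'(x')>0$. Beyond $x$, (10) gives $g'\ge\eta|\Pi u|^2\ge\eta g/y(0)$ almost everywhere. So $g$ is unbounded, a contradiction. $\square$

### 3.3 The limit of the sketch

**Theorem 1.** Almost surely, the eigenvalues of $\Sigma$, counted with multiplicity, split into two groups:

- $r$ *captured* eigenvalues $\beta_i+w_i\tau$, for $1\le i\le r$;
- $d-r$ *free* eigenvalues, each at most $w_{r+1}\tau$, with sum $(W-W_r)\tau$.

Every limit point of $B^TB/n$ has the form $\sum_{i\le r}\beta_iv_iv_i^T$, where the $v_i$ are orthonormal and $\Sigma v_i=(\beta_i+w_i\tau)v_i$.

**Proof.** By the definition of $r$, some set $\{t:\mu_{r+1}(t)\le K\}$ has positive upper density. In particular $\beta_i=0$ for $i>r$. Apply Lemma 3 to this set. Along the resulting sequence, $P_r(t)$ tends to an invariant projector $P$ that carries the captured eigenvalues. Put $Q=I-P$. Lemma 2(c) gives $\operatorname{tr}(Q\Sigma)=(W-W_r)\tau$, which says that $\tau=\tau_P$.

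If $r=\ell-1$, then $\|Q\Sigma\|\le\operatorname{tr}(Q\Sigma)=w_\ell\tau$, as required.

Let $r\le\ell-2$. As $P$ ranges over invariant projectors, $\tau_P$ takes finitely many values. For each such value $z$, Lévy's zero-one law gives
$$\Pr[\tau<z\mid X_1,\dots,X_t]\to\mathbf 1\{\tau<z\}\quad\text{almost surely.}$$
For the value $z=\tau_P$ on our path, the limit is zero. If $\|Q\Sigma\|>w_{r+1}\tau$, then Lemma 4 and the Markov property keep the left side away from zero along our sequence. Hence $\|Q\Sigma\|\le w_{r+1}\tau$.

Finally, let $M^*$ be a limit point of $M_t/t$. By (5), $M_s/s-M_t/t=O(\theta)+o(1)$ for $t\le s\le(1+\theta)t$. So each neighborhood of $M^*$ is visited with positive upper density. By Lemma 3, $M^*$ is in the closure of the set of matrices described in the theorem. That set is compact. $\square$

**Interpretation.** The limit is aligned with eigenvectors of $\Sigma$. Chance decides which of them are captured, and in what order. But no free eigenvalue exceeds the rent of the next slot.

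### 3.4 Error bounds

For $1\le k<\ell$, define
$$R_k=\max_{1\le i\le\ell-k}\frac{w_{i+k}}{w_i},\qquad\Lambda_k=\sum_{i>k}\lambda_i,\qquad U_k=\max\Big\{R_k\lambda_{k+1},\ \frac{w_k\Lambda_k}{W-W_k}\Big\}.$$

**Theorem 2.** Almost surely,
$$\limsup_{n\to\infty}\tfrac1n\|A^TA-B_k^TB_k\|\le U_k.$$
If $\lambda_k>U_k$, then the row space of $B_k$ converges almost surely to the top $k$-dimensional eigenspace of $\Sigma$.

**Proof.** Call an eigenvalue *heavy* if it exceeds $\lambda_{k+1}$, and *light* otherwise. At most $k$ eigenvalues are heavy, and the light ones are at most $U_k$. We bound three quantities by $U_k$.

*(i) The rent $w_k\tau$.* If some captured eigenvalue is light, then $w_1\tau\le\lambda_{k+1}$, so $w_k\tau\le R_k\lambda_{k+1}$. Otherwise $r\le k$, and the free eigenvalues are $\lambda_{k+1},\dots,\lambda_d$ together with $k-r$ others. Then
$$(W-W_r)\tau\le\Lambda_k+(k-r)w_{r+1}\tau\le\Lambda_k+(W_k-W_r)\tau.$$
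So $\tau\le\Lambda_k/(W-W_k)$.

*(ii) A heavy eigenvalue captured in a slot $i>k$.* Some slot $i'\in[i-k,i)$ holds a light eigenvalue. Since $\beta_i\le\beta_{i'}$,
$$\beta_i+w_i\tau\le R_k(\beta_{i'}+w_{i'}\tau)\le R_k\lambda_{k+1}.$$

*(iii) A heavy free eigenvalue.* It is at most $w_{r+1}\tau$. If $r<k$, use (i). If $r\ge k$, some slot $i'\in(r-k,r]$ holds a light eigenvalue, so $w_{r+1}\tau\le R_kw_{i'}\tau\le R_k\lambda_{k+1}$.

Now pass to any subsequence on which both $B^TB/n$ and $B_k^TB_k/n$ converge. Write the first limit as in Theorem 1, and call the second $M_k^*$. Let $k'\le k$ be the number of indices with $\beta_i>\beta_{k+1}$. Then
$$\sum_{i\le k'}\beta_iv_iv_i^T\preceq M_k^*\preceq\Sigma.$$
So $\|\Sigma-M_k^*\|$ is at most the largest of $w_k\tau$, the free eigenvalues, and the eigenvalues captured in slots $i>k'$.

It remains to consider captured slots with $k'<i\le k$, where $\beta_i=\beta_{k+1}$. If $r>k$, their eigenvalues are at most the one in slot $k+1$. If $r\le k$, they are at most $w_k\tau$. Hence $\|\Sigma-M_k^*\|\le U_k$. Since $A^TA/n\to\Sigma$, the first claim follows.

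If $\lambda_k>U_k$, then (ii) and (iii) force the top $k$ eigenvalues into slots $1,\dots,k$. By (i), $\beta_k\ge\lambda_k-w_k\tau>0$. Also $\beta_{k+1}\le\max(0,\lambda_{k+1}-w_{k+1}\tau)<\beta_k$. This gap gives the second claim. $\square$

**Comments.** For constant weights, the second term of $U_k$ is the familiar FD bound $\Lambda_k/(\ell-k)$. Reducing $w_k$ suppresses this term. The price is $R_k$, which stays small if the weights rise gradually.

### 3.5 Lower bounds

Zero weights are now allowed. Here *error* means $\liminf_n\frac1n\|A^TA-B^TB\|$, so the bounds apply to $B_k$ as well as to $B$.

**Theorem 3.** Let $1\le k<\ell$ and $\zeta=3\ell^2/(d-\ell)$. The following hold for all nondecreasing weights and every batch size.

(a) For each $1\le j\le\ell$, there is a distribution with $\lambda_{k+1}\le w_{j-k}+\zeta$ on which the error is at least $w_j-\zeta$ with positive probability. For $j=k$ it has $\Lambda_k=W-W_k$.

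(b) If Algorithm 1 has ratio $c\ge1$ at rank $k$, then $c^{\lceil\ell/k\rceil}\ge(d-\ell)/(6\ell^3)$.

(c) If in addition all weights are 0 or 1, then $c\ge(d/\ell-1)/5$.

As $d\to\infty$, part (a) shows that each of the two terms in $U_k$ is attained. We first prove a lemma.

**Lemma 5.** Let each row equal $\sqrt{\sum_jp_j}\;e_i$ with probability proportional to $p_i$, so that $\Sigma=\operatorname{diag}(p_1,\dots,p_d)$. Fix $1\le r<\ell$. Put $p=\max_{i>r}p_i$ if $r<\ell-1$, and $p=0$ if $r=\ell-1$. Define
$$\tau_+=\frac{\sum_{i>r}p_i}{W-W_r},\qquad\tau_-=\tau_+-\frac{(\ell-1-r)p}{W-W_r}.$$
Suppose that $p_1-w_1z>\dots>p_r-w_rz>p$ for all $z\in[\tau_-,\tau_+]$. Then, with positive probability, $e_1,\dots,e_r$ eventually occupy slots $1,\dots,r$ forever, and $\liminf\Delta_t/t\ge\tau_-$.

**Proof.** Fix a large $K$. With positive probability, an initial stretch uses only $e_1,\dots,e_r$ and leaves them in this order, with the first $r$ gaps all at least $K$. No shrinkage occurs during it. Restart the clock. With probability at least $1/2$, the diagonal entries $x_i(t)$ of $\sum_{s\le t}X_s$ equal $p_it+O(t^{2/3})$ for all $t$.

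As long as the order persists, $\mu_i(t)=\mu_i(0)+x_i(t)-w_i\Delta_t$ for $i\le r$. The remaining block of $M_t$ has rank at most $\ell-1-r$ and is dominated by $\operatorname{diag}(x_i(t))_{i>r}$. Its norm is therefore at most $pt+O(t^{2/3})$. Taking the trace of this block gives
$$\tau_-t-O(t^{2/3})\le\Delta_t\le\tau_+t+O(t^{2/3}).$$
So each of the first $r$ gaps is at least $K+\Omega(t)-O(t^{2/3})\ge K/2$. One step changes the eigenvalues by $O(1)$, so the order persists at the next step. Induction completes the proof. $\square$

On this event the error is at least $w_r\tau_-$, as seen along $e_r$. If $r=\ell-1$, all the other coordinates are lost entirely.

**Proof of Theorem 3.** (a) Put $\eta=\zeta/\ell$ and $p_i=w_i+(j+1-i)\eta$ for $i\le\min(j,\ell-1)$.

If $j<\ell$, take $r=j$ and $p_i=(W-W_r)/(d-r)$ for $i>r$. Then $\tau_+=1$, $\tau_-\ge1-\eta/3$ and $p\le\eta/3$. Lemma 5 applies and gives error at least $w_j-\zeta$.

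If $j=\ell$, take $r=\ell-1$, $p_\ell=1$, and $p_i=0$ for $i>\ell$. Then $\tau_\pm=1$. Lemma 5 applies, and the loss along $e_\ell$ is $1=w_\ell$.

In both cases, every $p_i$ with $i\notin(j-k,j]$ is at most $w_{j-k}+\zeta$. This bounds $\lambda_{k+1}$. For $j=k$, the first $k$ values are the largest, and the rest sum to $W-W_k$.

(b) Part (a) gives $w_j\le c\,w_{j-k}+2c\zeta$ for $1\le j\le\ell$. Iterating from $j=\ell$ gives $1\le2\zeta\ell\,c^{\lceil\ell/k\rceil}$.

(c) Let $j$ be the first index with $w_j=1$, and choose $5\ge p_1>\dots>p_{j-1}>4$.

If $j<\ell$, take $r=j$ and $p_i=1$ for $i>r$. Then $\tau_+=(d-r)/(\ell-r)\ge d/\ell$ and $\tau_-\ge\tau_+-1$. Set $p_r=\tau_++3$.

If $j=\ell$, take $r=\ell-1$, $p_\ell=d$, and $p_i=0$ for $i>\ell$.

In both cases $\lambda_2\le5$, and Lemma 5 gives error at least $d/\ell-1$. $\square$

### 3.6 Time and space complexity

With $b=\ell$, the algorithm computes one SVD of a $(2\ell-1)\times d$ matrix per $\ell$ rows. The equation for $\delta$ is piecewise linear and is solved by sorting its breakpoints. The total time is $O(nd\ell)$ and the space is $O(d\ell)$, as for the fast version of FD.

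## 4. SIGMOID WEIGHTS

We now take Liao's sigmoid, centered in the sketch, with steepness $\omega>0$:
$$w_i=\frac{f(i)}{f(\ell)},\qquad f(x)=\frac1{1+e^{\omega(\ell/2-x)}}.$$

**Theorem 4.** For these weights, the following hold simultaneously for all $1\le k\le\ell/8$.

(a) On every stream,
$$\|A^TA-B^TB\|\le\frac8\ell\|A-A_k\|_F^2,\qquad\|A-\pi_{B_k}(A)\|_F^2\le\Big(1+\frac{8k}\ell\Big)\|A-A_k\|_F^2.$$

(b) On every i.i.d. stream with a finite fourth moment, almost surely,
$$\limsup_{n\to\infty}\tfrac1n\|A^TA-B_k^TB_k\|\le e^{\omega k}\max\big\{\lambda_{k+1},\ e^{-\omega\ell/2}\Lambda_k\big\}.$$

(c) With $\omega=2\ln(d)/\ell$, the ratio at rank $k$ is at most $d^{2k/\ell}$. This is at most $1+\epsilon$ when $\ell\ge2k\ln d/\ln(1+\epsilon)$.

**Proof.** We have $f(i)\ge1/2$ for $i\ge\ell/2$. So $W-W_k\ge\ell/(4f(\ell))\ge\ell/4$, and (a) follows from (2).

Since $(\ln f)'\le\omega$, we have $R_k\le e^{\omega k}$. Also
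$$\frac{w_k}{W-W_k}\le\frac{4f(k)}\ell\le e^{\omega k-\omega\ell/2}.$$
Theorem 2 gives (b). Part (c) follows from $\Lambda_k\le d\lambda_{k+1}$. $\square$

For $\ell\le d^{1/4}$ and large $d$, Theorem 3(b) shows that every choice of nondecreasing weights has ratio at least $(d^{1/4}/12)^{k/(2\ell)}$. So the exponent in Theorem 4(c) is optimal up to a constant factor. By Theorem 3(c), 0/1 weights need $\ell\ge d/11$ even for ratio 2.

**Example: frequent items.** For coordinate rows, with ties resolved by coordinate vectors, Algorithm 1 is a Misra–Gries scheme with weighted decrements. Consider an i.i.d. Zipf stream over $d$ items with fixed skew $0<z<1$, and fix $k$. Then $\lambda_k/\lambda_{k+1}=(1+1/k)^z$. By Theorems 2 and 4, $O(\log d)$ counters suffice to identify the top $k$ items eventually, almost surely. The bounds in [3, Theorem III.1] for this problem are $O(d^{1-z})$ counters for Space Saving and $O(d^{(1-z)/(1+z)})$ for randomized admission.

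## 5. DISCUSSION

The results have three limitations.

- We prove no rate of convergence. Lemma 4 waits for an event that may be very rare, so the theorems do not by themselves explain experiments on short streams.
- We analyze the decrement of Algorithm 1. It includes the row-by-row rule, but not the clipped percentile rules used in the experiments of [9].
- Optimality is within the family of fixed nondecreasing weights. Methods designed for i.i.d. data, such as Oja's, can use fewer vectors.

Finding useful finite-sample bounds for the sigmoid remains open.

## 6. CONCLUSIONS

The standard worst-case analysis of weighted shrinkage depends only on the sum of the weights. On i.i.d. streams, the limiting error depends on how small the first weights are and how gradually they rise. The exponential tail of a sigmoid meets both requirements. It gives a deterministic sketch with $O(k\epsilon^{-1}\log d)$ rows that has the guarantees of FD, up to constants, on every stream. On every i.i.d. stream with a finite fourth moment, its limiting rank-$k$ covariance error is within a factor $1+\epsilon$ of the truncated SVD's.
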